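\documentclass{article}
\usepackage{times}
\usepackage{amsmath, amsthm, amssymb}
\usepackage[margin=1in]{geometry}
\usepackage{algorithm}
\usepackage{algorithmic}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\ReLU}{\mathrm{ReLU}}
\newcommand{\one}{\mathbf{1}}

\title{A Short Proof of the Bounds for Neural Computation in Superposition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
A neural network computes in superposition when it processes more features than it has neurons. Adler and Shavit showed that $m'$ pairwise ANDs, or a permutation of $m'$ features, can be computed exactly in this way with $O(\sqrt{m'}\log m')$ neurons and $O(m'\log^2 m')$ parameters, and that $\Omega(m'\log m')$ bits of parameters are necessary. Their construction sorts the ANDs into four classes and bounds two kinds of noise in each. We prove the upper bound with one construction and no case analysis, using the same random encoding of features. The input neurons are cut into blocks, each block is summed to a single integer, and each output neuron counts the blocks whose integer lies in a stored table. Correctness follows from one elementary probability estimate and Hoeffding's inequality. The network has four layers and parameters in $\{0,\pm1,\pm2\}$, and the same proof covers any constant fan-in and any constant number of active features. We also prove the lower bound by direct counting. Finally, a change of encoding lowers the width to $O(\sqrt{m'\log m'})$, which is optimal at constant depth and precision.
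\end{abstract}

\section{Introduction}

Trained neural networks appear to use many more features than they have neurons. The \emph{superposition hypothesis} \cite{elhage} explains this by sparsity: when few features are active at once, each can be given a pattern of neurons, and the patterns may overlap. A network must also derive new features from old ones, and it has no room to unpack them first. How many neurons does this take?

Adler and Shavit \cite{AS} answered this question for basic Boolean operations, up to a factor of $\sqrt{\log m'}$. The hard half of their answer is the upper bound, where interference between features has to be controlled for every pattern of gates. The purpose of this paper is to give a much shorter proof of it.

{\bf Problem Formulation:}
An instance of $k$-AND is a list $F=(g_1,\dots,g_{m'})$ of distinct $k$-element subsets of $[m]=\{1,\dots,m\}$, which we call \emph{gates}. It defines a map $F:\{0,1\}^m\to\{0,1\}^{m'}$ by $F(y)_\ell=\prod_{i\in g_\ell}y_i$. The case $k=2$ is the problem 2-AND$_{m,m'}$ of \cite{AS}, and the case $k=1$, $m'=m$ is their \emph{Neural Permutation} problem. An input $y$ is \emph{$v$-sparse} if it has at most $v$ ones; the main construction of \cite{AS} has $v=2$. For upper bounds we delete unused variables, as they do, so that $m\le km'$.

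The network sees only encoded vectors. Given binary matrices $C$ and $C'$, called the input and output \emph{codes}, it must map $Cy$ to $C'F(y)$ for every $v$-sparse $y$. The codes must be \emph{faithful}: $Cy$ has to determine $y$, and $C'F(y)$ has to determine $F(y)$.

\paragraph{Our Results}
We give self-contained proofs of both main bounds of \cite{AS}.

{\bf Lower Bounds:}
Both problems need $\Omega(m'\log m')$ bits of parameters, even if errors are allowed. At constant depth and $O(1)$ bits per parameter, they therefore need width $\Omega(\sqrt{m'\log m'})$. The counting idea is that of \cite{AS}. Counting directly removes their communication protocol and permutation code, and allows any fixed error rate below $1$, where they require a rate below $1/2$.

{\bf Upper Bounds:}
For fixed $k$ and $v$, every $k$-AND instance can be computed exactly by four layers of width $O(\sqrt{m'}\log m')$ with parameters in $\{0,\pm1,\pm2\}$, and these networks can be chained (Theorem~\ref{main}).

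The idea is to look at the problem from the side of one output neuron. Under a sparse output code, that neuron depends on only about $\sqrt{m'}$ gates. A hash table with $O(\sqrt{m'})$ slots detects these gates with constant advantage, and $O(\log m')$ independent tables detect them on all inputs. Every output neuron can use the same hash values, because its own tables are stored in its incoming weights. So $O(\sqrt{m'}\log m')$ neurons, one per slot, serve all of the outputs.

The proof has two further consequences, given in Appendix~\ref{extensions}. For 2-AND, the cost of $v$ active inputs is a factor polynomial in $v$, in place of the factor $O(v2^v\log m)$ in \cite{AS}. With a sparser code the width becomes $O(\sqrt{m'\log m'})$, which closes the gap to the lower bound.

\subsection{Related Work}

Computing ANDs in superposition was proposed by Vaintrob, Mendel and H\"anni \cite{VMH}. With Chan \cite{HMVC}, they emulated deep sparse circuits of width $m'$ by networks of width $\tilde O(m'^{2/3})$.

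The closest work is \cite{AS}, from which we take the problem, the models, the random code and the bounds to be proved. Their construction depends on \emph{feature influence}, the number of gates in which a variable appears. Influence thresholds at $m'^{1/4}$ and $m'^{1/2}$ split the gates into four classes. Each class has its own matrices and two noise estimates, and one class also needs a device that detects two active variables of very high influence. Permutations, bit complexity and larger $v$ are argued separately. Influence plays no role in our proof. We combine different gates only by a union bound, which is indifferent to shared variables, and we use concentration only across disjoint rows of the code, which are independent for every instance.

We know of no other proof of their upper bound, and the recent survey \cite{survey} reports it in its original form. Li et al.\ \cite{ballbox} find sharp thresholds for reading gates from a superposed vector, but there each gate has its own readout unit, so the outputs are not in superposition.

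Our ingredients are classical. The tables of one output neuron form a Bloom filter \cite{bloom}, read by counting matches. Storing such tables in the incoming weights of output neurons is the principle of the Willshaw associative memory \cite{willshaw}, whose nearly quadratic capacity for independent random patterns is well known (see \cite{KPS}). Isolating a few items by random subsampling is in the spirit of Valiant and Vazirani \cite{VV}, and identifying isolated items by a sum of labels is standard in sketching (e.g., \cite{IBLT}). The code in Appendix~\ref{tight} is due to Kautz and Singleton \cite{KS}. Square-root width also occurs in network memorization \cite{YSJ,vershynin}, but, as \cite{AS} observe, memorizing all $\binom m2$ inputs is too expensive here. Our contribution is the observation that the blocks of the random code already perform the subsampling and hashing, for every instance.

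\section{Modeling Neural Computation}

We use the two models of \cite{AS}.

\subsection{Lower Bound: Parameter Driven Algorithms}

Let $\mathcal F$ be a family of functions from a finite set $U$ to a finite set $V$. A \emph{parameter driven algorithm} is an arbitrary map $\mathcal A:\{0,1\}^*\times U\to V$, together with a parameter string $P(F)$ for each $F\in\mathcal F$. It is \emph{$\epsilon$-correct} if, for every $F\in\mathcal F$, the equation $\mathcal A(P(F),u)=F(u)$ holds for at least $(1-\epsilon)|U|$ inputs $u$. Anything that depends on $F$, including any such dependence of the codes, counts as part of $P(F)$.

\subsection{Upper Bound: Multi-layer Perceptrons}

A \emph{layer} is a map $z\mapsto\ReLU(Az+b)$, where $\ReLU(s)=\max(s,0)$ acts on each coordinate. A \emph{multi-layer perceptron} (MLP) is a composition of layers, and its parameters are the entries of the matrices $A$ and the biases $b$. Its \emph{width}, which is the neuron count of \cite{AS}, is the largest dimension that occurs, including those of the input and output. Padding with zeros makes all matrices square. The MLP computes \emph{in superposition} if its width is less than $m'$.

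\section{Upper Bounds}

\begin{theorem}
\label{main}
Fix $1\le k\le v$. For every $k$-AND instance $F$ with sufficiently many outputs $m'$, there are faithful codes $C,C'$ and a four-layer MLP $N$ such that
\[
N(Cy)=C'F(y)\qquad\text{for every $v$-sparse } y .
\]
The MLP has width $O(\sqrt{m'}\log m')$ and $O(m'\log^2m')$ parameters, all in $\{0,\pm1,\pm2\}$, and can be found in expected polynomial time.

A chain of instances of any length, with at most $M$ features at each level and a $v$-sparse input to each instance, can be computed exactly with width $O(\sqrt M\log M)$ and four layers per instance.
\end{theorem}

Taking $v=2$ and $k\in\{1,2\}$ gives the upper bound of \cite{AS}. The only outside result in the proof is Hoeffding's inequality \cite{hoeffding}: if $X$ is a sum of $T$ independent $\{0,1\}$-valued variables, then $\Pr[\,|X-\mathbb EX|\ge\delta T\,]\le2\exp(-2\delta^2T)$.

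\subsection{Input encoding by random blocks}
\label{encoding}

For now, let $C'\in\{0,1\}^{n'\times m'}$ be any fixed output code with at most $d\ge1$ ones in each row. Let $M\ge\max(2,m,m',n')$ be an integer. Output neuron $r$ is responsible for the gates in
\[
E_r=\{g_\ell: C'(r,\ell)=1\},\qquad |E_r|\le d .
\]
Its correct value $(C'F(y))_r$ is the number of true gates in $E_r$, which is at most $R=\binom vk$.

The input code $C$ has $n=Tq$ rows, grouped into $T$ \emph{blocks} of $q$ rows, and independent Bernoulli($p$) entries. Here
\[
q=4d,\qquad p=\frac1{4vRq}.
\]
Call a gate \emph{clean} in a block if each of its $k$ columns has exactly one $1$ in that block. This has probability
\[
\rho=\bigl(qp(1-p)^{q-1}\bigr)^k\ \ge\ (8vR)^{-k},
\]
which is bounded below by a constant. To obtain failure probability $M^{-\alpha}$, for a constant $\alpha>0$ of our choice, we take
\[
T=\bigl\lceil 8\rho^{-2}(2v+2+\alpha)\ln M\bigr\rceil=\Theta(\log M).
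\]
We will set $d=\lceil\sqrt M\rceil$. Then $n=\Theta(\sqrt M\log M)$ and $p=\Theta(\log M/n)$, so $C$ is the random compression matrix of \cite{AS}.

\subsection{The algorithm and its correctness}

Write $x_{t,a}$ for the $a$th coordinate in block $t$ of $x$, and $\one_S$ for the indicator vector of $S\subseteq[m]$. Define
\[
h_t(x)=\sum_{a=1}^q a\,x_{t,a},\qquad w_t(S)=h_t(C\one_S)=\sum_{i\in S}w_t(\{i\}).
\]
Thus $w_t(S)$ adds up the positions of the ones that the columns in $S$ have in block $t$.

\begin{algorithm}[ht]
\caption{\textbf{Block-Vote}}
\begin{algorithmic}[1]
\STATE \textbf{Construction:} For each block $t$ and output neuron $r$, store the table
\[
B_{t,r}=\{\,w_t(g): g\in E_r \text{ is clean in block } t\,\}\subseteq[kq].
\]
\STATE \textbf{Inference:} On input $x$, block $t$ \emph{votes} for $r$ if $h_t(x)\in B_{t,r}$. Let $X_r$ be the number of votes for $r$.
\STATE \textbf{Output:} Set neuron $r$ to the integer in $\{0,\dots,R\}$ nearest to $X_r/(\rho T)$, rounding ties up.
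\end{algorithmic}
\end{algorithm}

\begin{lemma}
\label{vote}
With probability at least $1-M^{-\alpha}$ over $C$, Algorithm {\bf Block-Vote} maps $Cy$ to $C'F(y)$ for all $v$-sparse $y$ simultaneously.
\end{lemma}

\begin{proof}
Fix an input $y=\one_S$ with $|S|\le v$ and an output neuron $r$. Let $c\le R$ be the number of true gates in $E_r$, that is, those with $g\subseteq S$. Block $t$ votes for $r$ exactly when some $g\in E_r$ is clean in it and has $w_t(g)=w_t(S)$. We claim that the probability $\pi$ of this event satisfies
\begin{equation}
\label{key}
(c-\tfrac14)\rho\ \le\ \pi\ \le\ (c+\tfrac14)\rho .
\end{equation}

For the lower bound, take a true gate $g\in E_r$. Consider the event that $g$ is clean and all columns of $S\setminus g$ are zero in the block. This event forces a vote, and it has probability at least $\rho(1-vqp)=\rho(1-\frac1{4R})$. The $c$ events of this kind are disjoint, because on each of them $g$ is the set of members of $S$ whose column is nonzero in the block. Hence $\pi\ge c\rho(1-\frac1{4R})\ge(c-\frac14)\rho$.

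For the upper bound, a true gate causes a vote with probability at most $\rho$, since it must be clean. A false gate $g$ contains some $i\notin S$. Condition on $g$ being clean and on every column other than $i$. Then $w_t(S)$ and $w_t(g\setminus\{i\})$ are fixed, while $w_t(\{i\})$ is uniform on $[q]$. So $g$ causes a vote with probability at most $\rho/q$. A union bound gives $\pi\le c\rho+d\rho/q=(c+\frac14)\rho$, which proves \eqref{key}.

The $T$ votes depend on disjoint rows of $C$, so they are independent. By Hoeffding's inequality, $|X_r-\pi T|<\rho T/4$ except with probability $2\exp(-\rho^2T/8)\le2M^{-(2v+2+\alpha)}$. When this bound holds, \eqref{key} gives $|X_r/(\rho T)-c|<\frac12$, and the output is $c$. There are at most $(m+1)^v\le M^{2v}$ inputs and at most $M$ output neurons, so a union bound finishes the proof.
\end{proof}

\subsection{From the algorithm to a network}

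\begin{lemma}
\label{network}
On nonnegative integer inputs, {\bf Block-Vote} is computed by a four-layer MLP of width $O((k+R)(n+n'))$ with all parameters in $\{0,\pm1,\pm2\}$.
\end{lemma}

\begin{proof}
For integers $z$ and $j$ we have
\begin{align}
\one[z\ge j]&=\ReLU(z-j+1)-\ReLU(z-j),\label{step}\\
\one[z=j]&=\ReLU(z-j+1)-2\,\ReLU(z-j)+\ReLU(z-j-1).\label{tent}
\end{align}
The layers are as follows.
\begin{enumerate}
\item Compute the $n$ suffix sums $u_{t,a}=\sum_{b\ge a}x_{t,b}$. Then $h_t(x)=\sum_a u_{t,a}$. (This layer only serves to keep the weights small.)
\item Compute $z_{t,j}=\ReLU(h_t(x)-j)$ for $t\in[T]$ and $0\le j\le kq+1$. Summing \eqref{tent} over the tables gives
\[
X_r=\sum_{t,j}\bigl(\one[j+1\in B_{t,r}]-2\cdot\one[j\in B_{t,r}]+\one[j-1\in B_{t,r}]\bigr)\,z_{t,j}.
\]
\item Compute $\ReLU(X_r-\theta_j+1)$ and $\ReLU(X_r-\theta_j)$ for $r\in[n']$ and $j\in[R]$, where $\theta_j=\lceil(j-\frac12)\rho T\rceil$.
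\item Using \eqref{step}, output $\sum_{j=1}^R\one[X_r\ge\theta_j]$. This is the rounded value of $X_r/(\rho T)$.
\end{enumerate}
All weights lie in $\{0,\pm1,\pm2\}$. Biases occur only in layers 2 and 3, and they are integers between $-\beta$ and $0$, where $\beta=\max(kq+1,RT)$. Add $\beta$ neurons of constant value $\ReLU(1)$ to each of layers 1 and 2, and replace a bias $-j$ by weights $-1$ on $j$ of these neurons. The four layers then have sizes $n+\beta$, $T(kq+2)+\beta$, $2Rn'$ and $n'$.
\end{proof}

\subsection{Choosing the codes}

It remains to check that a random code is faithful and has few ones in each row, so that it can also serve as an output code.

\begin{proof}[Proof of Theorem~\ref{main}]
Take $M=\max(m,m')\le km'$ and $d=\lceil\sqrt M\rceil$. Then $n=4dT=O(\sqrt{m'}\log m')$, which is at most $M$ for large $m'$. Consider a Bernoulli($p$) matrix with $n$ rows and at most $M$ columns. Since $p\le1/(16d)$, the probability that some row has more than $d$ ones is at most
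\[
n\binom Md p^d\le n\Bigl(\frac{3Mp}{d}\Bigr)^d\le n2^{-d}.
\]
Next put $s=vR$. Given a column and at most $s$ other columns, each row has probability at least $p(1-sp)\ge p/2$ of being $1$ in the first and $0$ in the others. So such a row exists for every choice of columns, except with probability $M^{2s+1}\exp(-np/2)\le M^{-\alpha}$. (Here $np/2=T/(8s)\ge16s(4+\alpha)\ln M$, because $\rho\le1/(4s)$.) A feature of an $s$-sparse vector is then active exactly when all the neurons of its column are nonzero. Since $y$ and $F(y)$ are both $s$-sparse, the code is faithful. Call a code \emph{good} if it has both this property and the row bound.

Draw a good $C'$ with $n'=n$ rows, and then draw $C$. With probability $1-o(1)$, the code $C$ is good and satisfies Lemma~\ref{vote}. Both conditions can be checked by enumeration in polynomial time, and we redraw until they hold. Lemma~\ref{network} then supplies the MLP.

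For a chain, use the given $M$ throughout and choose the codes from last to first. The input code of each instance is good, so it can be used as the output code of the instance before it. Every stage is exact, and hence so is the composition.
\end{proof}

\section{Lower Bounds}

One parameter string can serve only those functions that are close to the function it computes. The following theorem turns this into a bound on length. Logarithms are to base $2$, and the proofs are in Appendix~\ref{lower-proofs}.

\begin{theorem}
\label{count}
Suppose that no function $U\to V$ agrees with more than $\Lambda$ members of $\mathcal F$ on at least $(1-\epsilon)|U|$ inputs each. Then for every $\epsilon$-correct parameter driven algorithm and every $s>0$, all but a $2^{1-s}$ fraction of the functions $F\in\mathcal F$ have $|P(F)|>\log(|\mathcal F|/\Lambda)-s$.
\end{theorem}

The error-free case and the robust families of \cite{AS} both have $\Lambda=1$. The additive term $s$ makes precise their phrase ``almost all.''

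\begin{corollary}
\label{lower}
Fix $\epsilon<1$ and $m'$ distinct gates, and let $U$ consist of their indicator vectors. An algorithm that is $\epsilon$-correct on $U$ for all orderings of these gates needs $\Omega(m'\log m')$ bits of parameters for almost all orderings. In particular, Neural Permutation and 2-AND$_{m,m'}$ need $\Omega(m'\log m')$ bits. MLPs for them with constant depth and an average of $O(1)$ bits per parameter need width $\Omega(\sqrt{m'\log m'})$.
\end{corollary}

This $U$ is the input set on which \cite{AS} measure errors.

\section{Limitations}

We chose the constants to keep the proof short. They are large, especially in Appendix~\ref{tight}, so the results are asymptotic. The fan-in $k$ is fixed throughout, and we do not revisit two side topics of \cite{AS}: fan-in that grows with $m'$, and lower bounds for unordered outputs. The optimality of the width in Appendix~\ref{tight} is relative to constant depth and constant precision. Finally, the constructions of \cite{AS} were also offered as hypotheses about what trained networks do. We make no such claim for ours.

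\appendix

\section{Proofs of the Lower Bounds}
\label{lower-proofs}

\begin{proof}[Proof of Theorem~\ref{count}]
A string $\sigma$ defines a single function $\mathcal A(\sigma,\cdot)$, so it equals $P(F)$ for at most $\Lambda$ members of $\mathcal F$. There are fewer than $2^{b+1}$ strings of length at most $b$. For $b=\log(|\mathcal F|/\Lambda)-s$, these strings therefore serve at most $2^{1-s}|\mathcal F|$ members.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{lower}]
Each input in $U$ makes exactly one gate true. The $m'!$ orderings therefore give all the bijections from $U$ to the unit vectors of $\{0,1\}^{m'}$. Put $j=\lceil(1-\epsilon)m'\rceil$. A bijection that agrees with a given function on at least $j$ inputs is determined by a choice of $j$ such inputs and by its values on the rest. So we may take
\[
\Lambda=\binom{m'}{j}(m'-j)!=\frac{m'!}{j!}.
\]
Theorem~\ref{count} with $s=m'$ gives $|P(F)|>\log(j!)-m'=\Omega(m'\log m')$ for all but a $2^{1-m'}$ fraction of the orderings. An MLP of width $n$ and constant depth has $O(n^2)$ parameters, which gives the bound on width.
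\end{proof}

\section{Generalizing the construction}
\label{extensions}

Nothing in this appendix is needed for Theorem~\ref{main}.

\subsection{Shared codes and Boolean activations}

For Neural Permutation, \cite{AS} use one code $C$ on both sides. To obtain this, draw an independent code $C'$ from the same distribution. Compute the permutation from $C$ to $C'$, and then the identity from $C'$ to $C$. In each stage the input code is independent of the output code, so Lemma~\ref{vote} applies whenever the latter is good. By a union bound, both stages are correct with probability $1-o(1)$.

One may also ask for Boolean inputs and outputs, so that $S$ is encoded by the coordinatewise minimum $\min(C\one_S,1)$. For $k\le2$, redefine $w_t(S)=h_t(\min(C\one_S,1))$. The only step of Lemma~\ref{vote} affected is the estimate for a false gate $g$. That step needs $w_t(g)$ to be an injective function of the position $a$ of the $1$ in column $i$. For $k=1$ this function is $a$. For $k=2$, with the other column's $1$ at position $b$, it is $a+b$ if $a\ne b$ and $b$ if $a=b$. Both functions are injective. Keeping only the term $j=1$ in the last layer gives the output $\min(C'F(y),1)$.

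\subsection{Many active inputs}

Lemmas~\ref{vote} and~\ref{network}, and the estimates for good codes, hold for every $v\ge k$ as long as $n'=n\le M$. For $k=2$ we have $R\le v^2$, so $\rho^{-2}=O(v^{12})$ and $T=O(v^{13}\log M)$. The width is therefore $O(v^{15}\sqrt{m'}\log m')$ whenever this bound is below $m'$. We have not tried to reduce the exponent.

\subsection{Matching the lower bound}
\label{tight}

The width in Lemma~\ref{network} is $O(d\log M+n')$. An output code with $O(1)$ ones per column can have $d=O(M/n')$, and the two terms then balance at $n'=\sqrt{M\log M}$. To use such a code for the input as well, we treat its neurons as the variables.

\begin{theorem}
Fix $1\le k\le v$. For all large $M$ there is an explicit faithful code $K$ with $M$ columns that has the following property. For every $k$-AND instance $F$ with $m,m'\le M$, some six-layer MLP of width $O(\sqrt{M\log M})$, with parameters in $\{0,\pm1,\pm2\}$, maps $Ky$ to $KF(y)$ for all $v$-sparse $y$. (Feature vectors are padded with zeros to length $M$.)
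\end{theorem}

\begin{proof}
Let $L=1+\max(v,\binom vk)$. By Bertrand's postulate there is a prime $Q=\Theta(\sqrt{M\log M})$. Put $d=\lceil M/Q\rceil$. For large $M$ we have $d,L\le Q$. Name the features by distinct pairs $(a,b)\in\mathbb Z_Q\times\{0,\dots,d-1\}$. The rows of $K$ are the pairs $(\tau,z)\in\{0,\dots,L-1\}\times\mathbb Z_Q$, and column $(a,b)$ has its ones in the $L$ rows $(\tau,a+\tau b)$.

Each row has at most $d$ ones, since within a row $b$ determines $a$. Two columns share at most one row, since two distinct lines over $\mathbb Z_Q$ meet at most once. So when fewer than $L$ features are active, a feature is active exactly when all $L$ of its neurons are nonzero. In particular, $K$ is faithful.

Let $\tilde y$ be the vector $\min(Ky,1)$ followed by $kL$ constant ones. It is $(v+k)L$-sparse. For each gate $g$, let $\tilde g$ be the set of rows used by the columns in $g$, padded with constant coordinates to size exactly $kL$. By the previous paragraph, the sets $\tilde g$ are distinct, and $g$ is true on $y$ exactly when $\tilde g$ is true on $\tilde y$. Thus $F(y)=\tilde F(\tilde y)$ for a $kL$-AND instance $\tilde F$ on $LQ+kL\le M$ variables.

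Apply Lemmas~\ref{vote} and~\ref{network} to $\tilde F$, with sparsity $(v+k)L$ and with the first $m'$ columns of $K$ as the output code. We obtain a binary matrix $C$ with $O(d\log M)$ rows and a four-layer MLP that maps $C\tilde y$ to $KF(y)$. Its width is $O(d\log M+LQ)=O(\sqrt{M\log M})$.

It remains to produce $C\tilde y$ from $x=Ky$. One layer computes $x$, $\ReLU(x-1)$ and the constant ones. Since $\min(x,1)=x-\ReLU(x-1)$, a second layer computes $C\tilde y$ with weights in $\{0,\pm1\}$.
\end{proof}

With $M=\max(m,m')\le km'$, this network has width $O(\sqrt{m'\log m'})$ and $O(m'\log m')$ parameters of $O(1)$ bits each. The code $K$ does not depend on $F$, so these networks can be chained, and Corollary~\ref{lower} shows that both bounds are optimal up to constant factors at constant depth and precision.

\end{document}
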